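# Multi-Agent Resilient Consensus under Dependent Trust Observations with an Unknown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient consensus when agents receive stochastic trust observations about their neighbors, but know no threshold that separates legitimate from malicious ones and cannot assume independence over time. The network is synchronous and the legitimate agents are connected. Legitimate links share a long-run average trust that exceeds that of malicious links. We determine exactly which agreement tasks can be solved almost surely in the limit. If the observations are stationary and ergodic with a known rate of covariance decay, every task is solvable. If the possible rates have no common bound, a task is solvable exactly when it satisfies the containment condition known from Byzantine agreement with signatures. In that case, on a complete graph known only to have between $h\ge2$ and $H$ legitimate agents, scalar consensus within the range of the legitimate inputs is possible if and only if $H<2h$. Exact averaging and eventually correct classification of neighbors are possible if and only if $H=h$. Consensus can therefore be achievable when detection is not. Under containment, our algorithm stabilizes in finite time without independence, stationarity or tuning. For tasks that violate containment, and covariance decay $u^{-\theta}$ at lag $u$ with $0<\theta<1$, the optimal exponent of the response time to rare attacks is $2/\theta$.

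## I. Introduction

This paper concerns networks in which some agents are malicious and each transmission comes with a noisy physical indication of whether its sender can be trusted. Without such information or signatures, agreement against $f$ arbitrary faults needs more than $3f$ agents and connectivity above $2f$ [1]. Trust observations extracted from wireless signals [2] lift these restrictions. If a known threshold separates legitimate from malicious mean trust, connected legitimate agents can reach consensus against any number of attackers [3].

Aydın, Akgün, Gil and Nedić [4] pointed out that intermittent attacks destroy this threshold, since a rare attacker has almost the legitimate mean. Their detector compares each neighbor with the best one and keeps it if its accumulated trust falls short by at most about $\xi t^\gamma$. For independent, identically distributed observations, it eventually classifies all neighbors correctly. The extension [5] allows history-dependent attacks but retains independence over time on legitimate links. Other protocols limit [6] or eliminate [7], [8] the deviation caused by early mistakes. All of these analyses rely on an eventually correct classification.

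Physical measurements are correlated in time, and the duration of the correlation is seldom known. With a known threshold this is asymptotically harmless, because the ergodic theorem puts every average on the correct side. In the threshold-free model of [4], however, an agent must decide whether a small deficit comes from a rare attacker or from a slow fade of a legitimate link. The tolerance $\xi t^\gamma$ is an assumption about how quickly fades average out. We ask what trust observations can achieve without such an assumption.

We work with a static synchronous network, connected legitimate agents, and a common legitimate average trust that exceeds the malicious averages. The contributions are the following.

1. We give an algorithm that solves every agreement task satisfying the containment condition, using only the limiting behavior of the averages (Theorem 1). It never classifies a neighbor.
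2. For every other task we prove a lower bound that applies to all protocols (Theorem 2). Under covariance decay $u^{-\theta}$ with $0<\theta<1$, a checkpoint version of the detector of [4] comes arbitrarily close to the optimal exponent (Corollary 1).
3. We obtain a dichotomy for every family of covariance decay rates: either all tasks are solvable, or exactly the containment tasks are (Theorem 3). Section IV derives tight resilience thresholds from it.
4. On undirected graphs with bounded inputs, a linear iteration converges with no prior knowledge of the legitimate set. For each fixed law of the observations, its limit is the exact legitimate average with probability tending to one as the observation window grows (Theorem 4).

Several ingredients come from elsewhere. The containment condition is due to Civit et al. [9]. Together with a computability requirement, it characterizes synchronous Byzantine agreement with signatures. Our counters behave like the heartbeats of Aguilera, Chen and Toueg [10], and selecting a candidate by its smallest counter is standard in eventual leader election [11]. The counters make attackers resemble the mortal Byzantine processes of [12]. Outputs that settle without termination are those of stabilizing consensus [13].

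The closest precursor of our lower bound is Ryabko's theorem that equality of two ergodic process distributions cannot be tested consistently. We borrow its idea of forcing infinitely many changes of mind. The same monograph shows that ergodic processes can be clustered when the number of clusters is known [14]. Those results concern a passive observer. Here the agents interact, attackers may forge relayed data, and we obtain both the exact class of solvable tasks and a sharp exponent.

## II. Consensus with Dependent Trust Observations

### A. Notation

For a set $S$ of agents, $x_S=(x_s)_{s\in S}$. Vectors and pairs are ordered lexicographically. An *envelope* is a nonincreasing function $r:\{0,1,\dots\}\to(0,\infty)$ that tends to zero, and we put $r(\infty)=0$. A process is *$m$-dependent* if, for every $t$, its values up to time $t$ are independent of its values from time $t+m$ on. It is *finitely dependent* if this holds for some $m$.

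### B. Agreement Tasks in the Presence of Malicious Agents

The agents $\mathcal N=\{1,\dots,N\}$ communicate in rounds $t=1,2,\dots$ over a static directed graph $G$. Agent $i$ hears from its in-neighbors $\mathcal N_i$ and knows which of them sent each message. The legitimate agents form an unknown set $\mathcal L$. The agents in $\mathcal M=\mathcal N\setminus\mathcal L$ may collude, adapt to the execution, and send different messages to different neighbors. A link into a legitimate agent is called legitimate or malicious according to its sender.

Prior knowledge is a family $\mathfrak F$ of sets that is known to contain $\mathcal L$. Each member of $\mathfrak F$ has at least two agents and induces a strongly connected subgraph. Taking all such sets corresponds to having no prior knowledge, as in [4].

Each legitimate agent has an input $x_i\in\mathcal X\subseteq\mathbb R^D$. A *task* assigns to every $S\in\mathfrak F$ and $x_S\in\mathcal X^S$ a nonempty compact set $\Delta(S,x_S)$ of acceptable outputs in a fixed Euclidean space. The main examples are:

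- *hull consensus*, where $\Delta(S,x_S)$ is the convex hull of the inputs of $S$;
- *exact averaging*, where it contains only their mean;
- *identification*, where it contains only the indicator vector of $S$.

A protocol, possibly randomized, produces an output $y_i(t)$ in every round. It *agrees* if all legitimate outputs converge to a common limit. It *succeeds* if, in addition, this limit lies in $\Delta(\mathcal L,x_{\mathcal L})$.

**Definition 1.** A task satisfies *containment* if, for every $L\in\mathfrak F$ and $x_L\in\mathcal X^L$,

$$\bigcap_{S\in\mathfrak F,\ S\subseteq L}\Delta(S,x_S)\neq\emptyset. \tag{1}$$

We then write $\Gamma(L,x_L)$ for the smallest point of this compact intersection.

### C. Trust Observations

In round $t$, each $i\in\mathcal L$ observes $\alpha_{ij}(t)\in[0,1]$ for every $j\in\mathcal N_i$. Define the average trust and the deficit to the best neighbor by

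$$\bar\alpha_{ij}(t)=\frac1t\sum_{s=1}^t\alpha_{ij}(s),\qquad g_{ij}(t)=\max_{l\in\mathcal N_i}\bar\alpha_{il}(t)-\bar\alpha_{ij}(t). \tag{2}$$

**Assumption 1.** There is an unknown number $d$ such that, almost surely, $\bar\alpha_{ij}(t)\to d$ on every legitimate link and $\limsup_t\bar\alpha_{ij}(t)<d$ on every malicious link.

An *instance* specifies $\mathcal L\in\mathfrak F$, the inputs, the malicious strategy and the law of the observations. A task is *solvable* on a class of instances if one protocol succeeds almost surely in each of them.

For an envelope $r$, let $\mathcal C(r)$ be the class of instances in which every process $\alpha_{ij}$ with $i\in\mathcal L$ is stationary and ergodic, the legitimate links have a common mean $d$, the malicious links have smaller means, and

$$|\mathrm{Cov}(\alpha_{ij}(t),\alpha_{ij}(t+u))|=O(r(u)).$$

The implied constant may depend on the instance. The *gap* $\lambda$ is $d$ minus the largest malicious mean, or $1$ if there is no malicious link. By the ergodic theorem these instances satisfy Assumption 1. Every $\mathcal C(r)$ contains the stationary finitely dependent instances with such means, including the independent model of [4].

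For a nonempty family $\mathcal R$ of envelopes, put $\mathcal C(\mathcal R)=\bigcup_{r\in\mathcal R}\mathcal C(r)$. The family is *dominated* if some envelope $r^*$ satisfies $r=O(r^*)$ for all $r\in\mathcal R$. The family of all envelopes is not dominated, since $\sqrt{r^*}$ is not $O(r^*)$.

### D. Counted Trust Flooding

The detector of [4] tightens its tolerance on $g_{ij}$ as time passes. We tighten the tolerance for a neighbor only when that neighbor passes the test. We use the decreasing sequence

$$\varepsilon(k)=\frac{2+\ln k}{\sqrt k},\qquad k\ge1.$$

Agent $i$ keeps a counter $n_{ij}$ for each in-neighbor. For each $s\in\mathcal N$ it also keeps a record $R_i[s]=(w_i[s],v_i[s])$, with a weight in $\{0,1,\dots,\infty\}$ and a value in $\mathcal X$. Fix a default $x^\circ\in\mathcal X$. A missing or malformed record is read as $(0,x^\circ)$.

> **Algorithm 1: Counted Trust Flooding (agent $i$)**
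>
> Initialize $n_{ij}=0$, $R_i[i]=(\infty,x_i)$, and $R_i[s]=(0,x^\circ)$ for $s\ne i$. In round $t$:
>
> 1. Send all records to the out-neighbors, receive those of the in-neighbors, and compute (2).
> 2. *Accept* each $j\in\mathcal N_i$ with $g_{ij}(t)\le\varepsilon(n_{ij}+1)$, and increase its counter $n_{ij}$ by one.
> 3. For each accepted $j$ and each $s\ne i$, let $(w,v)$ be the record for $s$ received from $j$. Set $R_i[s]\leftarrow\max\{R_i[s],(\min\{w,n_{ij}\},v)\}$.
> 4. Choose $\hat S_i\in\mathfrak F$ minimizing $\psi_i(S)=\max_{s\notin S}w_i[s]$, where an empty maximum is $0$. Break ties by a common fixed order.
> 5. Output $y_i(t)=\Gamma\big(\hat S_i,(v_i[s])_{s\in\hat S_i}\big)$.

Step 3 limits the weight of a record by the counters along the path it has traveled. Step 4 looks for a candidate set that leaves out no heavy record. This set may contain malicious agents forever, and containment makes that harmless.

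## III. Analysis of Solvability

### A. Convergence under Containment

Step 2 may reject a legitimate neighbor infinitely often. The following weaker property is all that we need. The arguments in Lemmas 1 and 2 are made on a fixed sample path on which the limits in Assumption 1 hold.

**Lemma 1.** *Every legitimate link is accepted infinitely often, and every malicious link only finitely often.*

*Proof.* Each legitimate agent has a legitimate in-neighbor, so the maximum in (2) tends to $d$. Hence $g_{ij}(t)\to0$ on legitimate links and $\liminf_t g_{ij}(t)>0$ on malicious links.

If a legitimate counter stopped at $k$, then $g_{ij}(t)>\varepsilon(k+1)$ for all large $t$, a contradiction. If a malicious counter were unbounded, then $g_{ij}(t)$ would tend to zero along its acceptance times, again a contradiction. ∎

Let $K<\infty$ be the largest final counter of a malicious link, or $0$ if there is none. The agents never learn $K$. Nevertheless, forged records cannot outweigh it, and genuine records eventually do.

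**Lemma 2.** *The records of the legitimate agents have the following properties.*

*(a) At all times, $w_i[s]>K$ implies $s\in\mathcal L$ and $v_i[s]=x_s$.*

*(b) For $s\in\mathcal L$, every $w_i[s]$ tends to infinity.*

*(c) For $s\in\mathcal M$, the records $R_i[s]$ are eventually constant and equal for all $i\in\mathcal L$.*

*Proof.* (a) This holds initially. A record accepted from a malicious neighbor is truncated to weight at most $K$. A record of weight above $K$ must therefore come from a legitimate neighbor that held the same value with weight above $K$. The claim follows by induction.

(b) Weights never decrease, and $w_s[s]=\infty$. Suppose $w_j[s]\to\infty$ and $j\to i$ is a legitimate link. This link is accepted infinitely often and $n_{ij}\to\infty$, so Step 3 gives $w_i[s]\to\infty$. Apply this along legitimate paths from $s$.

(c) Take a time after which no malicious link is accepted and all legitimate counters are at least $K$. By (a), records for $s$ have weight at most $K$, so from then on they are copied without truncation. The largest record for $s$ held by a legitimate agent at that time is never exceeded. By Lemma 1 and strong connectivity, it reaches every legitimate agent. ∎

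**Theorem 1.** *Suppose the task satisfies containment.*

*(i) Under Assumption 1, almost surely there is a finite time after which all legitimate outputs of Algorithm 1 equal one fixed point of $\Delta(\mathcal L,x_{\mathcal L})$.*

*(ii) Suppose in addition that every observation process is stationary and $m$-dependent, with gap $\lambda$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all legitimate outputs lie in $\Delta(\mathcal L,x_{\mathcal L})$ from round*

$$C(m,N,\delta)+O\big(\lambda^{-2}\ln^2(2/\lambda)\big)$$

*onward.*

*Proof.* (i) By Lemma 2(b), eventually

$$w_i[s]>K\quad\text{for all } i,s\in\mathcal L. \tag{3}$$

From then on, Lemma 2(a) shows that $\psi_i(S)\le K$ exactly when $S\supseteq\mathcal L$. Since $\mathcal L\in\mathfrak F$, we get $\hat S_i\supseteq\mathcal L$. Also $v_i[s]=x_s$ for $s\in\mathcal L$. The definition of $\Gamma$ now gives $y_i(t)\in\Delta(\mathcal L,x_{\mathcal L})$.

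For $S\supseteq\mathcal L$, the cost $\psi_i(S)$ depends only on records for malicious agents. By Lemma 2(c), these costs and all values $v_i[s]$ are eventually constant and common to the legitimate agents. The same then holds for $\hat S_i$ and $y_i$.

(ii) Split the observations of a link into the $m$ residue classes of time, each of which consists of independent variables. Hölder's inequality across classes and Hoeffding's lemma within them bound the moment generating function of the centered sum at $z$ by $e^{mtz^2/8}$. Consequently

$$\mathbb P\big(|\bar\alpha_{ij}(t)-\mathbb E\alpha_{ij}(1)|>\varepsilon(t)/2\big)\le2e^{-(2+\ln t)^2/(2m)}.$$

This is summable in $t$. Thus, for some $t_0=t_0(m,N,\delta)$, with probability at least $1-\delta$ no link has such a deviation at any $t\ge t_0$. We work on this event.

At the start of round $t$ we have $n_{ij}+1\le t$. For $t\ge t_0$, a legitimate link has $g_{ij}(t)\le\varepsilon(t)\le\varepsilon(n_{ij}+1)$ and is accepted. A malicious link has $g_{ij}(t)\ge\lambda-\varepsilon(t)$.

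Let $t_1$ be the first $t\ge t_0$ with $\varepsilon(t)<\lambda/2$. Once a malicious counter reaches $t_1$, its deficit exceeds $\lambda/2$ and its tolerance is below $\lambda/2$. Hence $K\le t_1$. From round $t_0+t_1$ on, all legitimate counters exceed $K$, and weights above $K$ advance one hop per round. So (3) holds by round $t_0+t_1+N$. Finally, $t_1\le t_0+O(\lambda^{-2}\ln^2(2/\lambda))$. ∎

Part (ii) bounds the time until the outputs are acceptable. When the acceptable output is unique, it also bounds the stabilization time.

Assumption 1 excludes an attacker that pauses between bursts until its average has recovered. Such attackers can also be handled, at an arbitrarily small risk and still without a rate. We use Bishop's inequality [15]: for a stationary $[0,1]$-valued process, the expected number of upcrossings of an interval $[a,b]$ by its running averages is at most $1/(b-a)$.

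**Proposition 1.** *Suppose the task satisfies containment and the legitimate links are stationary and ergodic with common mean $d$. On malicious links, assume only that $\liminf_t\bar\alpha_{ij}(t)<d$ almost surely. For every $\delta\in(0,1)$, a modification of Algorithm 1 stabilizes on a common acceptable output with probability at least $1-\delta$.*

*Proof.* Agent $i$ permanently drops neighbor $j$, also from the maximum in (2), once $\bar\alpha_{ij}$ has made more than $N^28^k/\delta$ upcrossings of a dyadic subinterval of $[0,1]$ of length $2^{-k}$, for some $k\ge1$. By Bishop's and Markov's inequalities, the probability that some legitimate link is dropped is at most

$$N^2\sum_{k\ge1}2^k\cdot\frac{2^k\delta}{N^28^k}=\delta.$$

Suppose none is dropped. A malicious average that is never dropped upcrosses each dyadic interval finitely often. It therefore converges, and its limit is below $d$. After the last drop, the remaining links obey the limits in Assumption 1, and each dropped link was accepted finitely often. Lemma 1, Lemma 2 and the proof of Theorem 1(i) now apply. ∎

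### B. A Lower Bound without Containment

In this subsection the task violates (1). Fix $L\in\mathfrak F$, inputs $x_L$, and subsets $S_1,\dots,S_J$ of $L$ in $\mathfrak F$ such that the sets $\Delta_\ell=\Delta(S_\ell,x_{S_\ell})$ have empty intersection. By compactness there is $\rho>0$ such that no point is within distance $\rho$ of all of them. Fix agents $i_\ell\in S_\ell$ and a level $\delta\in(0,1/J)$.

A *channel* $B$ is a family of mutually independent, stationary ergodic $\{0,1\}$-valued processes $B_e$ of mean $1/2$, one for each link $e$ inside $L$. We use two kinds of instances. In both, the agents outside $L$ are silent and generate trust $0$, and the agents in $L$ run the protocol with inputs $x_L$.

- In $I(B)$, the legitimate set is $L$ and the observations inside $L$ are $B$.
- In $I(B,\ell,p)$, the legitimate set is $S_\ell$. The observations inside $L$ are $B$, except that each one on a link from $L\setminus S_\ell$ to $S_\ell$ is independently replaced by $0$ with probability $p$.

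In the second kind, the agents of $L\setminus S_\ell$ are attackers that simulate legitimate agents with false inputs and are exposed at rate $p$. The gap is at least $p/2$.

The *response time* $T(B,p)$ of a protocol is the least integer $T\ge1$ such that

$$\mathbb P_{I(B,\ell,p)}\big(\operatorname{dist}(y_{i_\ell}(t),\Delta_\ell)>\rho\big)\le\delta\quad\text{for all }\ell\text{ and all }t\ge T. \tag{4}$$

It is $\infty$ if there is no such integer.

We construct a legitimate channel that imitates these attacks in turn, on longer and longer time scales. Let $\ell(k)\in\{1,\dots,J\}$ be congruent to $k$ modulo $J$, and let $E_k$ be the set of links from $L\setminus S_{\ell(k)}$ to $S_{\ell(k)}$. Level $k\ge1$ has positive integer parameters $a_k$ and $m_k$. Put $m_0=1$, $p_k=1/a_k$ and $b_k=2^kp_k$. We require

$$m_k>m_{k-1},\qquad b_k\le\frac{2^{-k-1}}{m_{k-1}}. \tag{5}$$

For all levels, links and $t\in\mathbb Z$, take independent Bernoulli variables $U^k_e(t)$ with $\mathbb P(U^k_e(t)=0)^{m_k}=1-2^{-k}$. Define

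$$Z^k_e(t)=\max_{0\le u<m_k}U^k_e(t-u),\qquad
F^k_e(t)=\begin{cases}1-p_k+b_kZ^k_e(t),&e\in E_k,\\ 1,&e\notin E_k.\end{cases}$$

Since $\mathbb P(Z^k_e(t)=1)=2^{-k}$, we have

$$\mathbb EF^k_e(t)=1,\qquad |F^k_e(t)-1|\le b_k,\qquad \operatorname{Var}F^k_e(t)\le2^kp_k^2. \tag{6}$$

On $E_k$ the factor usually equals $1-p_k$, and rare favorable periods restore its mean. With further independent uniform variables $V_e(t)$ on $[0,1]$, set, for $k\in\{0,1,\dots,\infty\}$,

$$\pi^k_e(t)=\frac12\prod_{l=1}^kF^l_e(t),\qquad B^k_e(t)=\mathbf 1\{V_e(t)\le\pi^k_e(t)\}.$$

Because $\sum_l b_l\le1/2$, the products converge uniformly and $\pi^k_e(t)\in[0,1]$. Independence of the levels gives $\mathbb EB^k_e(t)=1/2$. Each $B^k_e$ is a time-invariant function of an i.i.d. sequence, so it is stationary and ergodic. Hence every $B^k$ is a channel, and it is $m_k$-dependent when $k<\infty$.

Let $\mathfrak B$ be the set of channels $B^k$, $k<\infty$, obtained from all finite parameter lists satisfying (5). This set is countable and does not depend on any protocol or envelope.

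The next two lemmas show that $B^\infty$ has controlled covariances and yet looks like an attack at every scale.

**Lemma 3.** *If $4^kp_k^2\le r(m_k)$ for all $k$, then $I(B^\infty)\in\mathcal C(r)$.*

*Proof.* Only the covariance bound remains to be checked. Let $\sigma_k(u)$ be the covariance of $F^k_e$ at lag $u\ge1$. It vanishes for $u\ge m_k$. For $u<m_k$, (6) gives

$$|\sigma_k(u)|\le2^kp_k^2\le2^{-k}r(m_k)\le2^{-k}r(u).$$

By independence of the levels,

$$|\mathrm{Cov}(B^\infty_e(t),B^\infty_e(t+u))|=\frac14\Big|\prod_{k\ge1}(1+\sigma_k(u))-1\Big|\le\frac{\exp(r(u))-1}{4}.$$

The right side is $O(r(u))$. ∎

**Lemma 4.** *For every protocol and every $k\ge1$, the executions in $I(B^\infty)$ and $I(B^{k-1},\ell(k),p_k)$ can be coupled so that all outputs in $L$ coincide through round $m_k$, except with probability at most $3N^22^{-k}$.*

*Proof.* Define $B'_e(t)=\mathbf 1\{V_e(t)\le(1-p_k)\pi^{k-1}_e(t)\}$ for $e\in E_k$, and $B'_e=B^{k-1}_e$ otherwise. Conditioning on $\pi^{k-1}$ shows that $B'$ has the law of the observations in $I(B^{k-1},\ell(k),p_k)$.

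For a given link, $Z^k_e$ vanishes throughout rounds $1,\dots,m_k$ when $2m_k-1$ specified variables $U^k_e(t)$ vanish. This has probability at least $(1-2^{-k})^2$. Thus $B'$ and $B^k$ differ in these rounds with probability at most $2N^22^{-k}$.

Next, (5) and (6) give

$$|\pi^\infty_e(t)-\pi^k_e(t)|\le\sum_{l>k}b_l\le\frac{2^{-k-1}}{m_k}.$$

So $B^k$ and $B^\infty$ differ in these rounds with probability at most $N^22^{-k-1}$.

Use the same protocol randomness in both executions. Whenever the observations coincide, the agents of $L$ perform the same computation. ∎

A protocol that reacts to rare attacks too quickly must therefore keep reacting to some legitimate channel forever.

**Theorem 2.** *Suppose the task violates containment, and let $r$ be an envelope. Suppose a protocol agrees with probability greater than $J\delta$ in every instance of $\mathcal C(r)$. Then there are a channel $B\in\mathfrak B$ and a constant $c>0$ such that*

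$$r\big(T(B,1/a)\big)\le\frac{c}{a^2}\quad\text{for all sufficiently large integers }a. \tag{7}$$

*Proof.* Suppose not. Then for every $B\in\mathfrak B$ and every $c>0$ there are arbitrarily large $a$ with $r(T(B,1/a))>c/a^2$. For such $a$ the response time is finite.

We choose the levels recursively. Given $B^{k-1}$, apply the preceding statement with $c=4^k$. Take $a_k$ large enough that the second inequality in (5) holds and that

$$4^kp_k^2\le r(m_{k-1}+1),\qquad 4^kp_k^2<r\big(T(B^{k-1},p_k)\big).$$

Put $m_k=\max\{m_{k-1}+1,T(B^{k-1},p_k)\}$. Then $4^kp_k^2\le r(m_k)$, so $I(B^\infty)\in\mathcal C(r)$ by Lemma 3.

In this instance, let $Q_k$ be the event that $y_{i_{\ell(k)}}(m_k)$ is farther than $\rho$ from $\Delta_{\ell(k)}$. By (4) and Lemma 4,

$$\mathbb P(Q_k)\le\delta+3N^22^{-k}.$$

Let $A_\ell$ be the event that the protocol agrees on a limit farther than $\rho$ from $\Delta_\ell$. On $A_\ell$, the event $Q_k$ occurs for all large $k$ with $\ell(k)=\ell$. Fatou's lemma gives $\mathbb P(A_\ell)\le\delta$. By the choice of $\rho$, agreement implies at least one $A_\ell$. The protocol therefore agrees with probability at most $J\delta$, a contradiction. ∎

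The attackers in this proof either stay silent or follow the protocol, and the observations on distinct links are independent. The bound is thus unaffected by signatures, shared randomness, or the exchange of raw observations.

### C. Characterization of the Solvable Tasks

It remains to treat a known envelope $r$. We run the comparison rule of [4] at checkpoints $t_k$ with $t_{k+1}\ge t_k+N$, using positive tolerances $\zeta_k\to0$.

At time $t_k$, agent $i$ trusts $j$ if $g_{ij}(t_k)\le\zeta_k$. During the next $N$ rounds, the agents flood pairs of identity and input from scratch, listening only to trusted neighbors. If the collected list has the form $(S,x_S)$ with $S\in\mathfrak F$, the agent changes its output to the smallest point of $\Delta(S,x_S)$. At all other times it keeps its output. We call this the *checkpoint protocol*.

**Lemma 5.** *Let $\bar r(t)=t^{-1}\sum_{u=0}^{t-1}r(u)$. If $\sum_k\bar r(t_k)/\zeta_k^2<\infty$, the checkpoint protocol solves every task on $\mathcal C(r)$. Such checkpoints and tolerances exist for every envelope.*

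*Proof.* We have $\operatorname{Var}\bar\alpha_{ij}(t)=O(\bar r(t))$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all averages at $t_k$ are within $\zeta_k/2$ of their means for all large $k$. Legitimate deficits are then at most $\zeta_k$, and malicious deficits are at least $\lambda-\zeta_k$. Once $\zeta_k<\lambda/2$, all neighbors are classified correctly and every legitimate agent collects exactly $(\mathcal L,x_{\mathcal L})$.

Since $\bar r(t)\to0$, we may take $\zeta_k=2^{-k}$ and choose $t_k$ with $\bar r(t_k)\le8^{-k}$. ∎

We can now state the main result.

**Theorem 3.** *Fix a graph, a family $\mathfrak F$, a task, and a nonempty family $\mathcal R$ of envelopes.*

*(a) If $\mathcal R$ is dominated, the task is solvable on $\mathcal C(\mathcal R)$.*

*(b) If $\mathcal R$ is not dominated, the task is solvable on $\mathcal C(\mathcal R)$ if and only if it satisfies containment. If $J$ sets witness a violation of (1), no protocol succeeds with probability greater than $J/(J+1)$ in every instance.*

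*The conclusions of (b) also hold for the class of all instances satisfying Assumption 1, and for its subclass with stationary ergodic observations.*

*Proof.* If $r^*$ dominates $\mathcal R$, then $\mathcal C(\mathcal R)\subseteq\mathcal C(r^*)$, and Lemma 5 proves (a). Sufficiency in (b) is Theorem 1.

For necessity, suppose containment fails and a protocol succeeds with probability greater than $J/(J+1)$ in every instance of $\mathcal C(\mathcal R)$. We show that $\mathcal R$ is dominated. Take $\delta=1/(J+1)$.

For $B\in\mathfrak B$, the instances $I(B,\ell,1/a)$ are finitely dependent and belong to $\mathcal C(\mathcal R)$. The protocol fails in each with probability less than $\delta$. On the event of success, the distance in (4) tends to zero. Hence every $T(B,1/a)$ is finite.

Enumerate $\mathfrak B$. Choose integers $M_1<M_2<\cdots$ such that $M_a\ge T(B,1/a)$ for the first $a$ channels in the enumeration. Define an envelope by $r^*(u)=1/a$ for $M_a\le u<M_{a+1}$, and $r^*(u)=1$ for $u<M_1$.

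Let $r\in\mathcal R$. The protocol agrees with probability greater than $J\delta$ on $\mathcal C(r)$, so Theorem 2 supplies $B$ and $c$ satisfying (7). For all large $a$ and $M_a\le u<M_{a+1}$,

$$r(u)\le r\big(T(B,1/a)\big)\le c/a^2\le c\,r^*(u).$$

Thus $r^*$ dominates $\mathcal R$, which proves (b).

The two larger classes satisfy Assumption 1, so Theorem 1 gives sufficiency. They contain $\mathcal C(\mathcal R)$ for the undominated family of all envelopes, which gives necessity. ∎

The obstruction has a finite-time cost even for power-law correlations, where every task is solvable.

**Corollary 1.** *Suppose the task violates containment, and let $r(u)=(1+u)^{-\theta}$ with $0<\theta<1$.*

*(a) For every protocol that solves the task on $\mathcal C(r)$, there is a finitely dependent channel $B$ with $T(B,1/a)=\Omega(a^{2/\theta})$ as the integer $a$ tends to infinity.*

*(b) For every $\gamma\in(1-\theta/2,1)$, the checkpoint protocol with $t_k=N2^k$ and $\zeta_k=t_k^{\gamma-1}$ solves the task on $\mathcal C(r)$. It has $T(B,p)=O(p^{-1/(1-\gamma)})$ for every finitely dependent channel $B$.*

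*The infimum of the achievable exponents is therefore $2/\theta$.*

*Proof.* Part (a) is (7). For (b), we have $\bar r(t)=O(t^{-\theta})$ and $2(1-\gamma)<\theta$, so Lemma 5 applies.

If $B$ is $m$-dependent, the averages in $I(B,\ell,p)$ have variance at most $m/t$. The probability that some average deviates by more than $\zeta_k/2$ at some checkpoint $k\ge k_0$ is at most $4mN^2\sum_{k\ge k_0}t_k^{1-2\gamma}$. Since $\gamma>1/2$, this is at most $\delta$ for some $k_0$ independent of $p$. Outside this event, classification is correct at every checkpoint $k\ge k_0$ with $\zeta_k<p/4$. The first such checkpoint occurs at time $O(p^{-1/(1-\gamma)})$. ∎

The exponent $1/(1-\gamma)$ is the one in the observation window of [4]. Corollary 1 shows that, for tasks violating containment, it is the exact price of tolerating all decay exponents $\theta>2(1-\gamma)$. A protocol for such a task that tolerates every $\theta>0$ has no finite exponent at all. For containment tasks, in contrast, Algorithm 1 tolerates every rate and gives acceptable outputs in time $\lambda^{-2+o(1)}$ for each fixed dependence range.

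### D. Deviation without Prior Knowledge

When $\mathfrak F$ is unrestricted, containment usually fails. The counters of Algorithm 1 still give almost sure convergence of a linear iteration, with a deviation controlled by an observation window.

Let $G$ be undirected, let the inputs lie in $[-\eta,\eta]$, and clip received values to this interval. Fix an integer $\kappa$ larger than every degree and an integer $T_0\ge0$. Agent $i$ maintains $n_{ij}$ as in Step 2, and a count $\mu_{ij}$ of the past uses of its edge to $j$. In each round it sends its state to $j$, together with one bit saying whether $\mu_{ij}<n_{ij}-T_0$. It *uses* the edge if its own bit and the bit received from $j$ are both set. Starting from $y_i(0)=x_i$, it updates

$$y_i(t)=y_i(t-1)+\frac1\kappa\sum_{j\text{ used in round }t}\big(y_j(t-1)-y_i(t-1)\big). \tag{8}$$

For malicious $j$, the term $y_j(t-1)$ denotes the clipped value received by $i$.

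We need the following convergence theorem [16], [17]. Let $W(t)$ be symmetric stochastic matrices with positive diagonals and with nonzero entries bounded below by a positive constant. If the edges that receive positive weight infinitely often form a connected graph, then $y(t)=W(t)y(t-1)$ converges to a multiple of the all-ones vector.

**Theorem 4.** *Under Assumption 1, the legitimate states in (8) converge almost surely to a common value $z$, and*

$$\Big|z-\frac1{|\mathcal L|}\sum_{i\in\mathcal L}x_i\Big|\le\frac{2\eta|\mathcal M|}{\kappa}\max\{K-T_0,0\}.$$

*If the law of the observations does not depend on $T_0$, then $z$ is the exact legitimate average with probability tending to one as $T_0\to\infty$.*

*Proof.* The two ends of a legitimate edge use it in the same rounds. They use it infinitely often, since otherwise Lemma 1 would eventually set both bits forever. An edge to a malicious agent is used at most $\max\{K-T_0,0\}$ times. After the last such use, the cited theorem applies with lower bound $1/\kappa$.

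Uses of legitimate edges preserve the sum of the legitimate states. Each use of one of the at most $|\mathcal L||\mathcal M|$ other edges changes that sum by at most $2\eta/\kappa$. This proves the bound. Finally, $K$ is an almost surely finite function of the observations, so $\mathbb P(K\le T_0)\to1$. ∎

This extends the two qualitative conclusions of [4], almost sure consensus and a deviation that vanishes with the window, to arbitrary dependence under Assumption 1.

## IV. Case Studies

We now evaluate containment for the standard tasks. In this section, solvability refers to any class covered by Theorem 3(b), such as all stationary ergodic instances satisfying Assumption 1. The first proof uses the Helly and simplex arguments familiar from Byzantine vector consensus; see, e.g., [18].

**Corollary 2.** *Let $\mathcal X=\mathbb R^D$, and suppose every member of $\mathfrak F$ has between $h$ and $H$ agents, where $2\le h\le H\le N$. Hull consensus is solvable if*

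$$DH<(D+1)h.$$

*If $\mathfrak F$ contains all sets of these sizes, the inequality is also necessary.*

*Proof.* Suppose the inequality holds and let $L\in\mathfrak F$. Any $D+1$ members of $\mathfrak F$ inside $L$ together omit at most $(D+1)(|L|-h)<|L|$ agents. They share an agent, so their hulls share a point. Helly's theorem gives (1).

Otherwise, take $|L|=H$. Since $(D+1)(H-h)\ge H$, we can partition $L$ into $D+1$ possibly empty parts $P_\ell$ of size at most $H-h$. Give the agents of $P_\ell$ the $\ell$th vertex of a nondegenerate simplex. Then $L\setminus P_\ell\in\mathfrak F$, and its hull lies in the facet opposite that vertex. The facets have no common point, so (1) fails. ∎

For scalar inputs, the number of legitimate agents must thus be known to within a factor smaller than two, while the number of malicious agents is irrelevant. The output rule is then explicit. Given $H\le N$ with $|\mathcal L|\le H<2|\mathcal L|$, replace Steps 4 and 5 by *the median of the values in the $H$ heaviest records*, breaking ties in weight by identity. By Lemma 2, this list eventually becomes common and constant, and the legitimate inputs form a strict majority of it. The rule needs no knowledge of the topology.

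The classical prior of at most $f$ malicious agents corresponds to $h=N-f\ge2$ and $H=N$. On every graph that remains strongly connected after the removal of any $f$ or fewer agents, hull consensus is solvable exactly when $N>(D+1)f$. With this prior alone, tolerance of a malicious majority depends on knowing a rate of decorrelation.

**Corollary 3.** *For real inputs, the following are equivalent:*

*(a) Exact averaging is solvable.*

*(b) Some protocol, possibly cooperative, almost surely classifies all neighbors of legitimate agents correctly from some time on, in every instance.*

*(c) No member of $\mathfrak F$ properly contains another.*

*Proof.* Under (c), every task satisfies containment. Solving the identification task then gives (b). Under (b), the agents can restart the flooding of the checkpoint protocol every $N$ rounds with their current classifications, which gives (a). If (c) fails because $S\subsetneq L$, take inputs $0$ on $S$ and $1$ on $L\setminus S$. The two averages differ, so (1) fails and Theorem 3 rules out (a). ∎

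On a complete graph with only the size bounds known, the scalar results are as follows.

| Size bounds | Hull consensus | Exact averaging and classification |
|---|---|---|
| $H=h$ | solvable | solvable |
| $h<H<2h$ | solvable | impossible |
| $H\ge2h$ | impossible | impossible |

Finally, consider a connected undirected graph with two disjoint edges and no prior knowledge. Take $L=\mathcal N$, and give the endpoints of the two edges the inputs $-\eta$ and $\eta$, respectively. This violates (1) with $J=2$. No protocol then achieves hull consensus with probability above $2/3$ in every instance. In particular, the window in Theorem 4 cannot be chosen uniformly over the laws of the observations.

## V. Conclusion

We characterized what trust observations can achieve without a threshold when legitimate agents are connected and their links share a common average trust. For stationary ergodic observations, a known rate of covariance decay makes every agreement task solvable. Without a common bound on the rate, exactly the containment tasks remain solvable, and one algorithm solves all of them. For power-law decay with exponent $\theta\in(0,1)$, every other task has optimal response exponent $2/\theta$.

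The outputs of Algorithm 1 stabilize, but the agents do not learn when this has happened. Its messages contain $N$ records, and its output map may be expensive to compute for a general task. Attackers whose average trust converges to the legitimate level, some of which are covered in [5] under independence, lie outside our model. It remains open to obtain the same characterization with short messages and on time-varying graphs.
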